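\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\size}{size}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Pk}{\mathcal{P}_k}
\newcommand{\Ft}{\mathbb{F}_2}

\title{The Laws of Underfitting for Pooled Datasets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the information-theoretic account of underfitting, a learner underfits when its capacity is below the complexity of its dataset. We ask what the complexities of some unions of data sources imply about the others, and answer completely for noiseless data. Up to logarithmic terms, a union costs at most the total cost of any family of unions in which every two of its sources appear together. There is no other law: every nonnegative integer set function obeying these inequalities is realized up to an additive constant. The capacity needed to rule out underfitting on pooled data is therefore given by a covering number. The same characterization holds for Boolean circuit size.
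\end{abstract}

\section{Introduction}

Underfitting can be described as a shortage of information. In the framework of Bashir et al.~\cite{bashir} and Sehra et al.~\cite{sehra}, an algorithm underfits when it can transfer fewer bits from data to model than the \emph{dataset complexity} $C_d$, which is essentially the length of the shortest program that labels every example of $d$ correctly. Sehra et al.\ prove that no procedure decides whether an arbitrary algorithm will underfit forever, and they single out fixed-capacity algorithms for further study.

Training data is often pooled from several sources. Suppose that a fixed-capacity learner does not underfit certain pools. How much capacity is enough for the others? Knowing about single sources is useless, because every binary dataset is the union of its positive and its negative examples, and both parts have constant complexity. Knowing about pairs does help. Given three sources and a correct model for each pair, a majority vote is correct on all three, so
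\[
C_{d_1\cup d_2\cup d_3}\lesssim C_{d_1\cup d_2}+C_{d_1\cup d_3}+C_{d_2\cup d_3}.
\]
Dataset complexity thus fails to be subadditive, yet has laws of its own.

In this paper, we find all of these laws, for any number of sources. They are the inequalities obtained by covering the pairs of sources in a pool by other pools. As one consequence, suppose that $c$ bits of capacity suffice for every pool of $m$ among $tm$ sources, where $t$ is a prime power dividing $m$. Then about $t(t+1)c$ bits suffice for all sources together, and that many can be necessary. By contrast, we show that if $c$ bits usually suffice for a random $1/t$ fraction of the \emph{examples}, then about $(t+1)c$ bits suffice for all of them.

\section{Related Work}

Dataset complexity goes back to Li and Abu-Mostafa~\cite{li}, and Manoj and Srebro~\cite{manoj} analyze the learner that outputs a shortest correct program. Shen and Vereshchagin~\cite{shen} study the shortest programs that solve logical combinations of input-output tasks. We know of no earlier description of the joint behavior of dataset complexity on unions.

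The corresponding question for strings has a long history. Hammer et al.~\cite{hammer} proved that the Kolmogorov complexities of the subtuples of a tuple satisfy the same linear inequalities as Shannon entropies. Mat\'u\v{s}~\cite{matus} showed that no finite list generates these inequalities once there are four variables, and Yashfe~\cite{yashfe} showed that membership in the cone they define is undecidable. For datasets, the cone turns out to be an explicit polyhedron.

The closest result in form is due to Drucker~\cite{drucker}. He showed that monotonicity and subadditivity are the only constraints on the decision-tree cost of computing subsets of a family of functions on a common input, up to scaling and a factor $1\pm\varepsilon$. His setting asks for one output per task. A model of pooled data must give a single label without being told the source of its input, and this is why the laws here are different.

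Our proofs borrow several ideas. Attaching one weighted object to each subset is Drucker's device~\cite[Lemma~8]{drucker}. Hiding labels under random keys, so that a correct program must pay for some of the keys, comes from Hirahara's proof that learning programs is NP-hard~\cite{hirahara}. We count candidate keys by the Parseval bound associated with the Goldreich--Levin theorem~\cite{gl}. Passing from pairwise to global interpolation is classical, as in the lattice form of the Stone--Weierstrass theorem~\cite{stone} and the Baker--Pixley theorem~\cite{bp}. Theorem~\ref{thm:random} uses Newman's method of reducing shared randomness~\cite{newman}.

\subsection{Relation to Sehra et al.~\cite{sehra}}

We keep the definitions of Sehra et al. Their argument holds the dataset fixed and lets the capacity change, whereas we study how the dataset side of the comparison can change. We (1) determine the possible complexities of all pools simultaneously, (2) derive the exact worst-case capacity that excludes underfitting on a pool, and (3) show what happens under three changes to the setting: circuits in place of programs, a tolerance for errors, and random subsamples in place of sources.

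\section{Background}

Logarithms are binary. A dataset is a finite list of examples $(x,y)\in\{0,1\}^\ell\times\{0,1\}$, for some number of features $\ell\ge1$. It is \emph{noiseless} if no $x$ occurs with both labels. A model is a possibly partial function $g$ on feature vectors, and it \emph{interpolates} $d$ if $g(x)=y$ for all $(x,y)$ in $d$.

We fix a machine $M$ that is universal in the usual sense: for each partial computable $\phi$ there is a string $w$ with $M(wp,x)=\phi(p,x)$ for all $p$ and $x$.

\begin{definition}[Dataset Complexity, from~\cite{bashir}]
Let $\kappa(d)$ be the least length of a program $p$ such that $M(p,\cdot)$ interpolates $d$, and let $C'_d=(\ell+1)|d|$ be the raw size of $d$. Then
\[
C_d=\min\{L(\langle M\rangle)+\kappa(d),\ C'_d\},
\]
where $L(\langle M\rangle)$ is the length of the encoding of $M$.
\end{definition}

A noiseless dataset can serve as its own lookup table, so $\kappa(d)\le C'_d+O(1)$. Hence
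\begin{equation}\label{eq:kappa}
C_d=\kappa(d)+O(1)\quad\text{for noiseless } d,
\end{equation}
and we pass freely between the two quantities.

\begin{definition}[Capacity and Underfitting, from~\cite{bashir}]
Let $G_i$ be the model that algorithm $\A$ selects from its finite hypothesis space after $i$ iterations on $D$. Its time-indexed capacity is $C^i_{\A}=\sup I(G_i;D)$, the supremum being over distributions of $D$. For data drawn from $\D$, the algorithm \textbf{underfits} at iteration $i$ if $C^i_{\A}<\E_{\D}[C_D]$.
\end{definition}

Our statements apply at any iteration, so we fix one and drop it from the notation. Taking $\D$ to be a point mass, a learner of capacity $c$ underfits $d$ exactly when $c<C_d$.

\begin{definition}[Model Underfit, from~\cite{sehra}]
A model $g$ \textbf{underfits} $d$ if the pointwise information transfer
\[
C_{\A}(g,d)=\log\frac{\Pr(g,d)}{\Pr(g)\Pr(d)}
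\]
is less than $C_d$.
\end{definition}

The next two definitions set up our question. Write $[k]=\{1,\dots,k\}$. The letters $S$ and $T$ always denote nonempty subsets of $[k]$.

\begin{definition}[Sources and Pools]
\textbf{Sources} are datasets $d_1,\dots,d_k$ on the same features whose concatenation is noiseless. The \textbf{pool} $d_S$ is the concatenation of the $d_i$ with $i\in S$.
\end{definition}

\begin{definition}[Pair Cover]
Let $\mathcal{E}(S)$ consist of the subsets of $S$ with one or two elements. A family $\T$ of nonempty subsets of $[k]$ is a \textbf{pair cover} of $S$ if each $e\in\mathcal{E}(S)$ is contained in some member of $\T$. Let $\Pk$ be the cone of nonnegative functions $F$ on nonempty subsets of $[k]$ such that
\begin{equation}\label{eq:law}
F(S)\le\sum_{T\in\T}F(T)
\end{equation}
whenever $\T$ is a pair cover of $S$.
\end{definition}

Covers with one member show that every $F\in\Pk$ is monotone. For $k=3$, the only further condition is the majority inequality of the introduction. Note also that if $f\in\Pk$ and $N\ge0$, then $\lceil Nf\rceil\in\Pk$.

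\section{The Laws of Pooling}

We now show that $\Pk$ describes the complexities of pools. The inequalities hold because models for the members of a pair cover can be combined without knowing where an input came from.

The main work is the converse. We give each pool $T$ a secret key of $F(T)$ bits, and each pair of sources a classification task that can be solved with the key of any pool containing the pair. One source of the pair receives the negative examples of the task and the other receives the positive ones, so the task is free until the two are pooled. A model of a pool must then know the keys of some pair cover, and \eqref{eq:law} says that no cover is cheaper than the pool's own key.

Throughout this section, constants in $O(\cdot)$ depend only on $k$ and $M$.

\begin{thm}[The Laws of Pooling]\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] For all sources $d_1,\dots,d_k$ and every pair cover $\T$ of $S$,
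\[
C_{d_S}\le\sum_{T\in\T}C_{d_T}+O\Big(\log\big(2+\max_{T\in\T}C_{d_T}\big)\Big).
\]
Moreover, some integer-valued $F\in\Pk$ satisfies $C_{d_S}=F(S)+O(\log(2+C_{d_{[k]}}))$ for all $S$.

\item[(b)] Let $F\in\Pk$ be integer-valued and put $n=\max\{1,F([k])\}$. There are random sources $D_1,\dots,D_k$, each with $(k+1)n$ examples and $O(n)$ features, such that with probability at least $0.99$,
\[
C_{D_S}=F(S)+O(1)\quad\text{for all } S.
\]
Also $\E[C_{D_S}]=F(S)+O(1)$ for all $S$.

\item[(c)] For these sources and each $S$, some polynomial-time learner of capacity at most $F(S)$ always interpolates $D_S$. Every learner that always interpolates $D_S$ has capacity at least $F(S)-O(1)$. For every learner $\A$ and every $a\ge0$, the probability that its model $G$ interpolates $D_S$ while $C_{\A}(G,D_S)\le F(S)-a$ is $O(2^{-a})$.
\end{enumerate}
\end{thm}

Part (c) says that on these sources both definitions of underfitting identify, to within a constant number of bits, the information that is actually needed to interpolate.

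\begin{proof}
\emph{Step 1: combining models.} For each $T\in\T$ choose a shortest program $p_T$ interpolating $d_T$. Consider the following program. On input $x$, it runs all the computations $M(p_T,x)$ in parallel. It waits until it finds $j\in S$ such that all computations with $T\ni j$ have halted with one common output, and it prints that output.

Let $(x,y)$ be an example of $d_i$, where $i\in S$. Every computation with $T\ni i$ halts with output $y$, so the wait ends. Whichever $j$ is found first, some $T\in\T$ contains both $i$ and $j$. The printed value is therefore $M(p_T,x)=y$.

This program is specified by $k$, $S$, $\T$ and the $p_T$, each preceded by a self-delimiting code of its length. With \eqref{eq:kappa}, this proves the inequality in (a).

Now let $F(S)$ be the minimum of $\sum_{T\in\T}\kappa(d_T)$ over pair covers $\T$ of $S$. If each member of a pair cover of $S$ is replaced by a pair cover of that member, the result is again a pair cover of $S$. Hence $F\in\Pk$. The cover $\{S\}$ gives $F(S)\le\kappa(d_S)$. The inequality just proved and the monotonicity of $\kappa$ give $\kappa(d_S)\le F(S)+O(\log(2+C_{d_{[k]}}))$. This completes (a).

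\smallskip
\emph{Step 2: the sources.} Let $F$ and $n$ be as in (b). Let $V_T\subseteq\Ft^n$ consist of the vectors that vanish after the first $F(T)$ coordinates. Choose keys $s_T\in V_T$ independently and uniformly.

For $e\in\mathcal{E}([k])$ and $y\in\Ft$, let $P_{e,y}$ be the distribution of the feature vector
\[
x=\big(e,\ (r_T,b_T)_{T\supseteq e}\big),\qquad b_T=\langle r_T,s_T\rangle+y,
\]
where the $r_T$ are independent and uniform in $\Ft^n$. We call $e$ the \emph{tag} of $x$. We write the tag as $k$ bits and pad $x$ with zeros to length $\ell=k+2^{k-1}(n+1)$.

Given the keys, draw independently, for each $e$,
\begin{itemize}
\item $n$ vectors from $P_{e,0}$, which go to source $\min e$ with label $0$;
\item $n$ vectors from $P_{e,1}$, which go to source $\max e$ with label $1$.
\end{itemize}
Figure~\ref{fig:tags} illustrates the assignment. Each source receives $(k+1)n$ examples. The data is noiseless, since every label equals $b_{[k]}+\langle r_{[k]},s_{[k]}\rangle$.

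\begin{figure}[htbp]
\centering
\begin{tabular}{c|cccccc}
 & $\{1\}$ & $\{2\}$ & $\{3\}$ & $\{1,2\}$ & $\{1,3\}$ & $\{2,3\}$\\
\hline
$D_1$ & $0,1$ &       &       & $0$ & $0$ &    \\
$D_2$ &       & $0,1$ &       & $1$ &     & $0$\\
$D_3$ &       &       & $0,1$ &     & $1$ & $1$
\end{tabular}
\caption{The labels that each source holds under each tag, for $k=3$. The pool $D_S$ has both labels under tag $e$ exactly when $e\subseteq S$.}
\label{fig:tags}
\end{figure}

\smallskip
\emph{Step 3: one key suffices.} For $v\in V_S$, define a model on vectors with tag $e$ by
\[
g_{S,v}(x)=
\begin{cases}
b_S+\langle r_S,v\rangle & \text{if } e\subseteq S,\\
0 & \text{if } e\not\subseteq S \text{ and } \min e\in S,\\
1 & \text{otherwise.}
\end{cases}
\]
Then $g_{S,s_S}$ interpolates $D_S$. A program for it needs only $k$, $S$ and the first $F(S)$ bits of $s_S$, because $n$ can be recovered from the length of $x$. Thus, for every outcome,
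\begin{equation}\label{eq:upper}
\kappa(D_S)\le F(S)+O(1).
\end{equation}

\smallskip
\emph{Step 4: a fixed model rarely interpolates.} Put $B=1+4^{k^22^k}$. We claim that every fixed model $g$ satisfies
\begin{equation}\label{eq:key}
\Pr[g\text{ interpolates }D_S]\le B\,2^{-F(S)}.
\end{equation}
We may assume that $g$ is total and binary, since replacing undefined or nonbinary values by $0$ cannot lower the probability.

Fix $e\in\mathcal{E}(S)$, and let $q\le2^{k-1}$ be the number of sets $T\supseteq e$. On vectors with tag $e$, regard $h=(-1)^g$ as a function on the group $(\Ft^n\times\Ft)^q$. Each character of this group has a unique expression
\[
\chi=(-1)^{\sum_{T\supseteq e}(\beta_Tb_T+\langle r_T,v_T\rangle)},
\]
with $\beta_T\in\Ft$ and $v_T\in\Ft^n$. Let $\hat h(\chi)$ be the uniform average of $h\chi$, and call $\chi$ \emph{heavy} if $|\hat h(\chi)|\ge2^{-q-1}$. By Parseval's identity, there are at most $4^{q+1}\le4^{2^k}$ heavy characters.

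For each heavy character with $\beta\ne0$, choose one $T$ with $\beta_T=1$ and put $(T,v_T)$ on a list $L_e$. This list depends on $g$ and not on the keys. Call an entry $(T,v)$ \emph{correct} if $s_T=v$.

Now fix the keys. The density of $P_{e,y}$ with respect to the uniform distribution is
\[
\prod_{T\supseteq e}\big(1+(-1)^{b_T+\langle r_T,s_T\rangle+y}\big)=\sum_{\U}(-1)^{y|\U|}\chi_{\U},
\]
where $\U$ ranges over subfamilies of $\{T:T\supseteq e\}$ and
\[
\chi_{\U}=\prod_{T\in\U}(-1)^{b_T+\langle r_T,s_T\rangle}.
\]
Let $\alpha_y$ be the probability that $g(x)=y$ when $x\sim P_{e,y}$. The mean of $h$ is $2\alpha_0-1$ under $P_{e,0}$ and $1-2\alpha_1$ under $P_{e,1}$. Taking half the difference gives
\begin{equation}\label{eq:fourier}
\alpha_0+\alpha_1-1=\sum_{|\U|\text{ odd}}\hat h(\chi_{\U}).
\end{equation}

If $\U$ is nonempty and $\chi_{\U}$ is heavy, then the entry that it contributed to $L_e$ is correct. Suppose that $L_e$ has no correct entry. Then each of the $2^{q-1}$ terms in \eqref{eq:fourier} is less than $2^{-q-1}$. So $\alpha_0+\alpha_1\le5/4$, and $\alpha_0\alpha_1\le25/64<1/2$. All $2n$ examples with tag $e$ belong to $D_S$. For such keys, $g$ therefore interpolates $D_S$ with probability at most
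\[
(\alpha_0\alpha_1)^n\le2^{-n}\le2^{-F(S)}.
\]

It remains to bound the probability that every list $L_e$, $e\in\mathcal{E}(S)$, has a correct entry. Since $|\mathcal{E}(S)|\le k^2$, there are at most $B-1$ ways to select one entry from each list. In any selection, the distinct sets $T$ that occur form a pair cover $\T$ of $S$. By independence of the keys and \eqref{eq:law}, the selected entries are all correct with probability at most
\[
\prod_{T\in\T}2^{-F(T)}\le2^{-F(S)}.
\]
Summing over selections and adding the previous case proves \eqref{eq:key}.

\smallskip
\emph{Step 5: complexity.} For each integer $a\ge0$, fewer than $2^{F(S)-a}$ programs have length below $F(S)-a$. So \eqref{eq:key} gives
\[
\Pr[\kappa(D_S)<F(S)-a]\le B\,2^{-a}.
\]
Take $a=\lceil\log(100\cdot2^kB)\rceil$ and a union bound over $S$. With \eqref{eq:kappa} and \eqref{eq:upper}, this proves the first assertion of (b). Summing the tail bound over $a$ proves the second.

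\smallskip
\emph{Step 6: capacity.} A learner can use Gaussian elimination to find $v\in V_S$ with $\langle r_S,v\rangle=b_S+y$ on all examples whose tag is contained in $S$, and output $g_{S,v}$. On $D_S$ a solution exists, and the output interpolates. On inputs with no solution, let it output $g_{S,0}$. This learner has at most $2^{F(S)}$ hypotheses, so its capacity is at most $F(S)$.

For an arbitrary learner, let $W$ be the set of pairs $(g,d)$ such that $g$ interpolates $d$. Averaging \eqref{eq:key} over $g$ gives
\begin{equation}\label{eq:product}
\sum_{(g,d)\in W}\Pr(g)\Pr(d)\le B\,2^{-F(S)}.
\end{equation}
If $(G,D_S)\in W$ with probability one, then Jensen's inequality and \eqref{eq:product} yield
\[
I(G;D_S)\ge-\log\E\big[2^{-C_{\A}(G,D_S)}\big]\ge F(S)-\log B.
\]
Finally, $C_{\A}(g,d)\le F(S)-a$ means that $\Pr(g,d)\le2^{F(S)-a}\Pr(g)\Pr(d)$. By \eqref{eq:product}, the pairs in $W$ with this property have total probability at most $B\,2^{-a}$. This proves (c).
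\end{proof}

The theorem determines every linear inequality for dataset complexity.

\begin{cor}[All Linear Inequalities]
Fix real coefficients $\lambda_S$. There is a constant $K$ such that all sources satisfy
\[
\sum_S\lambda_SC_{d_S}\ge-K\log(2+C_{d_{[k]}})
\]
if and only if $\sum_S\lambda_SF(S)\ge0$ is a nonnegative combination of the inequalities \eqref{eq:law} and $F(S)\ge0$.
\end{cor}

\begin{proof}
Such combinations are valid by Theorem~\ref{thm:main}(a). For any other $\lambda$, Farkas' lemma gives $f\in\Pk$ with $\sum_S\lambda_Sf(S)<0$. Apply Theorem~\ref{thm:main}(b) to $\lceil Nf\rceil$. As $N$ grows, the left side is $-\Omega(N)$ and the right side is $-O(\log N)$.
\end{proof}

It also answers our opening question. In the next statement, $\mathcal{H}$ is the family of pools that a learner of capacity $c$ is known not to underfit.

\begin{cor}[Capacity Needed after Pooling]\label{cor:capacity}
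Let $\mathcal{H}$ be a pair cover of $[k]$, and let $\tau$ be the least size of a subfamily that is still a pair cover of $[k]$.
\begin{enumerate}
\item[(i)] If $C_{d_T}\le c$ for all $T\in\mathcal{H}$, then $C_{d_{[k]}}\le\tau c+O(\log(2+c))$.
\item[(ii)] For every sufficiently large integer $c$, there are sources with $C_{d_T}\le c$ for all $T\in\mathcal{H}$ and $C_{d_{[k]}}\ge\tau c-O(1)$.
\end{enumerate}
If instead $\mathcal{H}$ is not a pair cover of $[k]$, then $C_{d_{[k]}}$ can be arbitrarily large while $C_{d_T}=O(1)$ for all $T\in\mathcal{H}$.
\end{cor}

\begin{proof}
Part (i) follows from Theorem~\ref{thm:main}(a). For (ii), let $f(S)$ be the least number of members of $\mathcal{H}$ forming a pair cover of $S$. As in Step~1, $f\in\Pk$. It equals $1$ on $\mathcal{H}$, and $f([k])=\tau$. Apply Theorem~\ref{thm:main}(b) to $(c-c_0)f$, where the integer $c_0$ bounds the additive error there.

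For the last claim, choose $e\in\mathcal{E}([k])$ lying in no member of $\mathcal{H}$. The function equal to $N$ on supersets of $e$ and to $0$ elsewhere belongs to $\Pk$, so Theorem~\ref{thm:main}(b) applies to it.
\end{proof}

For example, let $k\ge3$ and let $\mathcal{H}$ contain all proper pools. No two of these cover all pairs, while the complements of three distinct sources do. So $\tau=3$: however many sources there are, including the last one can triple the capacity required.

Next let $k=tm$ with $t,m\ge2$, and let $\mathcal{H}$ contain all pools of $m$ sources. Then $\tau$ is a classical covering number~\cite{schonheim}. Each source must lie in at least $(tm-1)/(m-1)>t$ members of a cover, so
\[
\tau\ge t(t+1).
\]
Equality holds when $t$ is a prime power dividing $m$: replace each point of an affine plane of order $t$ by $m/t$ sources, and take the $t(t+1)$ lines. In particular, doubling an even number of sources costs a factor of exactly six in the worst case. When $m=t$, equality forces each pair to be covered exactly once. The worst-case factor is then $t(t+1)$ if and only if an affine plane of order $t$ exists.

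\section{Circuits, Errors, and Random Subsamples}

The laws of pooling do not depend on the uncomputability of $C_d$. Let $\size(d)$ be the least number of two-input gates in a Boolean circuit that interpolates $d$. We use two standard facts, due to Lupanov and Shannon respectively~\cite[Ch.~1]{jukna}. Every Boolean function of $u$ variables has a circuit with at most $(1+o(1))2^u/u$ gates. Circuits with at most $w$ gates on $\ell\le w$ inputs compute at most $2^{w\log w+O(w)}$ functions.

\begin{thm}[Circuit Size]
Fix $k$. For all sources and every pair cover $\T$ of $S$,
\[
\size(d_S)\le\sum_{T\in\T}\size(d_T)+O(1).
\]
Conversely, for every $f\in\Pk$ there is a sequence of sources, indexed by $u$ and having $O(u)$ features, such that $\size(d_S)=(f(S)+o(1))2^u$ for all $S$.
\end{thm}

\begin{proof}
Let $g_T$ be a smallest circuit for $d_T$, and form
\[
\bigvee_{j\in S}\ \bigwedge_{T\in\T:\,j\in T}g_T.
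\]
On a positive example of $d_i$, $i\in S$, the conjunction for $j=i$ is $1$. On a negative example of $d_i$, every conjunction includes some $g_T$ with $i\in T$, and so is $0$. This proves the inequality.

For the converse, put $F=\lceil uf\rceil$ and take $2^u$ independent copies of the construction in Step~2. Prefix the feature vectors of each copy with its $u$-bit index, and let source $i$ collect source $i$ from all copies. Each of the $F(S)$ bits of $s_S$ is now a Boolean function of the index. Computing these bits and then evaluating $g_{S,s_S}$ takes at most
\[
F(S)(1+o(1))2^u/u+O(u)=(f(S)+o(1))2^u
\]
gates.

By \eqref{eq:key} and independence, a fixed function interpolates pool $S$ with probability at most
\[
(B\,2^{-F(S)})^{2^u}=2^{-(f(S)+o(1))u2^u}.
\]
For fixed $0<\gamma<f(S)$, circuits with at most $\gamma2^u$ gates compute at most $2^{(\gamma+o(1))u2^u}$ functions. The probability that any of them interpolates pool $S$ tends to zero. Thus $\size(D_S)/2^u\to f(S)$ in probability for each of the finitely many $S$, and suitable outcomes exist.
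\end{proof}

Next we allow training errors. The model of Step~1 errs on an example of $d_i$ only if some $p_T$ with $T\ni i$ does, so the laws persist when errors are allowed to add up. If one tolerance is imposed on all pools, however, only monotonicity remains. Let $\kappa_\varepsilon(S)$ be the least length of a program that is correct on at least a $1-\varepsilon$ fraction of each $d_i$ with $i\in S$. This function is clearly monotone.

\begin{thm}[Fixed Error Tolerance]
Fix $k$ and $0<\varepsilon<1/2$. For every monotone $F$ with nonnegative integer values, there are sources with $\kappa_\varepsilon(S)=F(S)+O(1)$ for all $S$. The constant depends only on $k$, $\varepsilon$ and $M$.
\end{thm}

\begin{proof}
Define $n$ and the keys $s_T$ as before. For $\beta\in\Ft$, let $Q_{T,\beta}$ be the distribution of $(T,b,r)$, where $r\in\Ft^n$ is uniform and $b=\langle r,s_T\rangle+\beta$. Source $i$ is sampled from a mixture with the following components for each $T$:
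\begin{itemize}
\item $Q_{T,0}$ with label $0$ and weight $\eta$;
\item if $i\in T$, $Q_{T,1}$ with label $1$ and weight $\eta$;
\item if $i\notin T$, $Q_{T,1}$ with label $0$ and weight $k\eta$.
\end{itemize}
The remaining weight goes to a blank feature vector, divided between the labels so that label $1$ has overall probability $\varepsilon+\eta/2$. For a small enough constant $\eta=\eta(k,\varepsilon)>0$ this is possible, and label $0$ is the more likely label on the blank.

Each source will have $m=Kn$ examples, for a large integer constant $K=K(k,\varepsilon)$. Append to every feature vector $\lceil2\log(km)\rceil+2$ independent uniform bits. All $km$ vectors are then distinct with probability at least $7/8$.

The model that outputs $b+\langle r,s_S\rangle$ on tag $S$ and $0$ elsewhere has a program of length $F(S)+O(1)$. Its error probability is $\varepsilon-\eta/2$ for each source $i\in S$.

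Now fix a total binary model $g$. Compare it with the constant $0$, whose error is $\varepsilon+\eta/2$, under the average of the distributions of the sources in $S$. It gains nothing on the blank. It gains nothing on a tag $T\not\supseteq S$ either, since there $Q_{T,1}$ carries label $0$ with weight at least $k\eta/|S|\ge\eta$ and label $1$ with weight at most $\eta$. On a tag $T\supseteq S$ it gains $\eta\Delta_T$, where
\[
\Delta_T=\Pr_{Q_{T,1}}[g=1]-\Pr_{Q_{T,0}}[g=1].
\]
As in \eqref{eq:fourier}, $\Delta_T$ is the Fourier coefficient of $(-1)^g$, restricted to tag $T$, at the character $(-1)^{b+\langle r,s_T\rangle}$. By Parseval's identity, at most $4^{k+2}$ values of $s_T$ give $\Delta_T\ge2^{-k-2}$. Hence the average error of $g$ is at least $\varepsilon+\eta/4$, except for a set of keys of probability at most
\[
\sum_{T\supseteq S}4^{k+2}2^{-F(T)}=O(2^{-F(S)}).
\]

Extend all programs to total binary models as in Step~4. By a union bound, there are a constant $a$ and a choice of keys such that, for every $S$, all programs shorter than $F(S)-a$ have average error at least $\varepsilon+\eta/4$. Fix these keys and draw the examples. We have considered fewer than $2^n+2^k$ models. For large $K$, Hoeffding's inequality shows that with probability at least $1/2$, all their empirical errors on all sources are within $\eta/8$ of the true errors. Any such outcome with distinct feature vectors is noiseless and satisfies $F(S)-a\le\kappa_\varepsilon(S)\le F(S)+O(1)$.
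\end{proof}

Finally, the quadratic factor $t(t+1)$ cannot occur when examples are selected at random. Here constants depend only on $M$.

\begin{thm}[Random Subsamples]\label{thm:random}
Let $d$ be a nonempty dataset with distinct feature vectors, and let $t\ge2$ be an integer. Let $R$ keep each example of $d$ independently with probability $1/t$. If $\Pr[C_R\le c]\ge1-1/(2t)$, then
\[
C_d\le(t+1)c+O(t+\log C'_d).
\]
\end{thm}

\begin{proof}
We may assume $c\le C'_d$. Put $N=|d|$. By \eqref{eq:kappa}, there is a positive integer $a=c+O(1)$ such that $C_R\le c$ implies $\kappa(R)<a$.

A \emph{configuration} is an $N$-element set $X\subseteq\{0,1\}^\ell$ with a list of $2^a$ subsets of $X$. A coloring $\sigma:\{0,1\}^\ell\to[t]$ \emph{suits} it if each set $X\cap\sigma^{-1}(j)$ lies inside a listed subset. Call a configuration \emph{dense} if at least half of all colorings suit it.

There are at most $2^{\ell N+N2^a}$ configurations. Take $J=\ell N+N2^a+1$ independent uniform colorings. A given dense configuration is suited by none of them with probability at most $2^{-J}$. So some list of $J$ colorings contains a suitable one for every dense configuration. The first such list can be computed from $\ell,N,a,t$ by exhaustive search.

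Let $X$ be the set of feature vectors of $d$. For each of the $2^a-1$ programs shorter than $a$, list the vectors that it labels correctly, and add the empty set. Each color class of a uniform coloring is distributed as $R$, so a union bound over the $t$ colors shows that this configuration is dense. Hence there are a coloring $\sigma$ on our list and programs $p_1,\dots,p_t$ shorter than $a$ such that $x\mapsto M(p_{\sigma(x)},x)$ interpolates $d$.

To describe this model, give $\ell,N,a,t$ in $O(\log t+\log C'_d)$ bits, the index of $\sigma$ in $a+O(\log C'_d)$ bits, and each $p_j$ in exactly $a$ bits. The total is $(t+1)c+O(t+\log C'_d)$.
\end{proof}

\section{Discussion}

Our results say what can be inferred about underfitting from smaller experiments. Experiments on pools give no guarantee unless every two sources have been tried together. Once they have, Corollary~\ref{cor:capacity} gives the best possible guarantee. Although $C_d$ is uncomputable, the factor $\tau$ can be found by a finite search, and the validity of a linear inequality with rational coefficients can be decided by linear programming.

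These are worst-case statements. The extremal sources are built for the purpose, and the additive constants grow with $k$. The restriction to noiseless data is also needed. If two small sources contradict each other, every pool containing both has complexity equal to its raw size, which a large but trivial third source can inflate at will.

Two quantitative questions remain. Theorem~\ref{thm:main} has constant error in one direction and logarithmic error in the other, and we have not determined the optimal logarithmic term. We also do not know whether $t+1$ can be replaced by $t$ in Theorem~\ref{thm:random}.

\section{Conclusion}

Pooling can make a learner underfit even when every source is trivial on its own. We have shown that, up to logarithmic terms, the only limits on this effect are the pair-cover inequalities. Every integer pattern of complexities that they permit occurs, up to an additive constant, on datasets with linearly many examples. On those datasets the complexity of each pool is also the capacity that a learner needs to interpolate it.

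\end{document}
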